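# Sparse Markov Bridges: A Four-Thirds Law for Constant Rate Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discrete Markov Bridge rests on an accessibility theorem: one constant rate matrix $Q$ carries a distribution $q$ to a positive target $p=qe^Q$. That matrix may join any two states, whereas diffusion models on large spaces allow only local jumps. We determine the worst-case cost of locality. On every connected undirected graph of diameter $D$, a constant matrix with exit rates $O(D^{4/3}/\varepsilon)$ brings any distribution within total variation $\varepsilon$ of any other. An explicit example on the path shows that this is optimal for $D\ge20$ and $\varepsilon\le D^{-1/3}/200$. For matrices that are triangular up to a permutation, as in the original construction, the optimal order is $D^{3/2}/\varepsilon$ when $\varepsilon\le D^{-1/2}/200$. For sequences of length $d\ge2$ with single-token updates, it is $d/\varepsilon$ for all $\varepsilon\le1/16$, whatever the vocabulary size. Time-dependent matrices need only rates $O(D+\log(1/\varepsilon))$. The four-thirds upper bound comes from a new inequality for the speed of a Markov chain at its terminal time.

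## 1 Introduction

A generative model built on a Markov chain has to move one distribution to another. It is therefore natural to ask which pairs a class of chains can connect, and at what cost. The Discrete Markov Bridge of Li et al. [1] learns a generator $\sigma(t)Q$, which is a constant matrix run on a scalar schedule. Its accessibility theorem [1, Theorem 4.2] solves $p=qe^Q$ with a permuted triangular matrix that has one parameter fewer than there are states. Some condition such as $p>0$ is needed, because a state of positive mass cannot be emptied in finite time.

When every jump is allowed, the cost is understood. Fernández de Bobadilla et al. [2] found the smallest exit rates that connect two positive distributions, and showed that time-dependent matrices do no better than constant ones. In applications, however, most jumps are forbidden. Continuous-time diffusions on sequences change one token at a time [3, 4], and chains on ordinal data may move only between adjacent values.

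We show that accessibility survives on every connected graph, and we find how large the rates must be. A constant matrix cannot stop when the target is reached, so some mass is still in transit at the terminal time. A chain that only moves forward can also be forced to deliver a narrow burst of mass at exactly that time. Backward jumps blur the burst but add traffic of their own. The balance between these effects produces the exponent $4/3$.

The paper makes three contributions.

- **Sharp Rates on Graphs (Section 3):** Over graphs of diameter $D\ge2$, the worst-case rate for error $\varepsilon\le D^{-1/3}/200$ is $\Theta(D^{4/3}/\varepsilon)$. For triangular matrices and $\varepsilon\le D^{-1/2}/200$, it is $\Theta(D^{3/2}/\varepsilon)$. On every fixed connected graph that is not complete, time dependence reduces the worst-case growth as $\varepsilon\to0$ from $1/\varepsilon$ to $O(\log(1/\varepsilon))$.
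- **A Terminal Speed Bound (Section 4):** For any constant matrix and positive initial law, we bound the speed at time $1$ through the net flux on each edge. Edges that are unusually busy at time $1$ are discounted.
- **High Dimensional Data (Section 5):** With single-token updates on sequences of length $d\ge2$, the worst-case rate is $\Theta(d/\varepsilon)$ for $\varepsilon\le1/16$. Triangular matrices attain it.

## 2 Preliminaries and Related Works

### 2.1 Continuous-Time Markov Chains on a Graph

Let $G$ be a finite connected undirected graph with vertex set $V$ and diameter $D\ge1$. A rate matrix $Q$ is *on $G$* if $Q(x,y)=0$ for distinct non-adjacent $x,y$. Its exit rates are $\lambda(x)=-Q(x,x)$, and $\|Q\|=\max_x\lambda(x)$. We call $Q$ *triangular* if it is upper triangular in some ordering of $V$. Equivalently, its positive entries form no directed cycle.

Write $P_t=e^{tQ}$, let $X_t$ be the chain started from $q$, and put $q_t=qP_t$. We use the occupation measure, the flux and the expected number of jumps,
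$$m=\int_0^1q_t\,dt,\qquad F(x,y)=m(x)Q(x,y)\quad(x\ne y),\qquad N=\sum_{x\neq y}F(x,y).$$
Since $mQ=q_1-q$, the inflow of $F$ minus its outflow is $q_1-q$. The *terminal activity* and *terminal speed* are
$$A=\langle q_1,\lambda\rangle,\qquad B=\|\dot q_1\|_1,$$
where $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For an edge $\{x,y\}$ of a spanning tree, let $V_{xy}$ be the component of $y$ after the edge is deleted. The *tree flow* from $q$ to $p$ is
$$J(x,y)=\big(p(V_{xy})-q(V_{xy})\big)_+.$$
It is acyclic, and its inflow minus its outflow is $p-q$. A breadth-first spanning tree has depth at most $D$. On such a tree, every vector $\zeta$ of sum zero satisfies
$$\sum_{\{x,y\}}|\zeta(V_{xy})|\le D\|\zeta\|_1.\tag{1}$$

### 2.2 Related Works

**Accessibility.** The closest results are [1] and [2], both on the complete graph. By [2, Theorem 8], the least value of $\|Q\|$ that connects positive $q$ and $p$ is $\max_x\log(q(x)/p(x))$, with or without time dependence. On strongly connected graphs, Elamvazhuthi et al. [5] connect positive distributions using rates that switch over time. One can instead make the target stationary and wait. For the uniform target and average exit rate one, Olesker-Taylor and Zanetti [6] obtain relaxation time $O(D^2)$, which is optimal on the path.

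**Time-Homogeneous Processes.** Existence of a time-homogeneous process with a prescribed marginal is known for pure birth processes [7] and for one-dimensional martingale diffusions and birth–death chains started at a point [8, 9]. Like [8, 9], we obtain existence topologically. De Nitti and Fernández-Real [10] treat autonomous vector fields in Euclidean space. We know of no earlier sharp rate bounds for constant matrices on general graphs.

**Uncertainty Relations.** Rescaling time bounds the speed of a chain by its number of jumps [11, 12], and Lemma 4.1(i) is this known bound. Thermodynamic uncertainty relations [13, 14] use entropy production instead. They express the principle, which guides our construction, that a nearly unbiased chain is a poor clock. Theorem 4.3 is an inequality of this kind with an additional weight on each edge.

## 3 Sparse Markov Bridges

For $0<\varepsilon<1$, define
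$$\Lambda_G(\varepsilon)=\sup_{q,p}\ \inf\big\{\|Q\|:\ Q\text{ is on }G,\ \mathrm{TV}(qe^Q,p)\le\varepsilon\big\}.$$
Define $\Lambda_G^\triangle(\varepsilon)$ in the same way with $Q$ triangular. The ordering may depend on $q$ and $p$. A schedule only replaces $Q$ by $Q\int\sigma(t)\,dt$, so these definitions cover all generators $\sigma(t)Q$.

**Theorem 3.1 (Accessibility on a graph).** *For every $G$ and $\varepsilon$,*
$$\text{(a)}\quad\Lambda_G^\triangle(\varepsilon)\le\frac{6D^{3/2}}{\varepsilon},\qquad\qquad\text{(b)}\quad\Lambda_G(\varepsilon)\le\frac{CD^{4/3}}{\varepsilon}.$$
*If $p>0$, then $p=qe^Q$ can be solved exactly within either bound, with $\min_xp(x)$ in place of $\varepsilon$. All these matrices can be taken on one fixed spanning tree.*

The matrix in (a) has at most $|V|-1$ nonzero off-diagonal entries. It thus keeps the parameter count of [1] on any connected graph. Neither exponent can be improved.

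**Theorem 3.2 (Optimality).** *Let $G$ be the path with $D\ge20$ edges, and let $\varepsilon\le1/200$. Then*
$$\Lambda_G(\varepsilon)\ge\frac{cD}{\varepsilon}\min\Big\{D^{1/3},\frac1\varepsilon\Big\},\qquad\Lambda^\triangle_G(\varepsilon)\ge\frac{cD}{\varepsilon}\min\Big\{D^{1/2},\frac1\varepsilon\Big\}.$$
*One pair $(q,p)$, independent of $\varepsilon$, witnesses both bounds.*

For $\varepsilon\le D^{-1/2}/200$, triangularity therefore costs a factor of order $D^{1/6}$ on this pair. The next result shows that the equivalence of constant and time-dependent matrices in [2] is special to the complete graph.

**Proposition 3.3 (Cost of a constant matrix).** *On every $G$, a time-dependent matrix with exit rates at most $2(D+\log(1/\varepsilon))$ brings any $q$ within $\varepsilon$ of any $p$ in unit time. In contrast, for $\varepsilon\le1/16$,*
$$\Lambda_G(\varepsilon)\ge\frac{D-1}{32\,\varepsilon}.$$

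## 4 Theoretical Foundations

### 4.1 One-Way Bridges

Both upper bounds reduce to controlling the terminal activity $A$. The first tool compares a chain with a slowed copy of itself.

**Lemma 4.1 (Time rescaling).** *For every $q$ and $Q$:*

*(i) $\sum_{x\in U}|\dot q_1(x)|\le\sqrt{Nq_1(U)}$ for all $U\subseteq V$;*

*(ii) $D_{KL}(q_t\|m)\le2+\log(1+N)$ for all $t\in[\frac12,1]$.*

We let the chain follow the tree flow and choose its exit rates by a fixed point argument.

**Proposition 4.2.** *Take a spanning tree of diameter at most $\Delta$, with set $U$ of non-leaf vertices. For all $q,p$ and $R>0$, there is a triangular $Q$ on the tree with $\|Q\|\le R$ such that $S=\{x:q_1(x)>p(x)\}$ satisfies*
$$R\,q_1(S)\le\Delta+\Delta^{3/2}\sqrt{q_1(U)}.$$

Appendix A proves these statements and deduces Theorem 3.1(a).

### 4.2 Two-Way Bridges

Let $q>0$ and $h=q_1/m$. For a pair $e=\{x,y\}$, put
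$$j_e=|F(x,y)-F(y,x)|,\qquad a_e=F(x,y)+F(y,x),\qquad H_e=\max\{1,h(x),h(y)\}.$$

**Theorem 4.3 (Terminal speed).** *For every rate matrix on a finite set and every $q>0$,*
$$B^2\le C\Big(\log(2+N)+\sum_{e:\,a_e>0}\frac{j_e^2}{a_eH_e}\Big).$$

The weight $H_e$ is what the construction needs. Adding flux $s$ in both directions of $e$ costs at most $2sH_e$ in terminal activity. We can therefore afford $s=\kappa j_e/H_e$ on every edge at total cost $O(\kappa D)$. For $1\le\kappa\le\sqrt D$, Theorem 4.3 then gives $B=O(\sqrt{D/\kappa})$, even though edges with large $H_e$ remain almost one-way. This leads to
$$A=O\big(\kappa D+D\sqrt{D/\kappa}\big),$$
and we take $\kappa=D^{1/3}$. Theorem 4.3 is proved in Appendix B and Theorem 3.1(b) in Appendix C.

### 4.3 Lower Bounds

The first lemma is classical; see Blackwell and Freedman [15]. The second is a finite-time form of the commute time bound.

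**Lemma 4.4 (Persistence).** *If $P_1(o,o)>3/4$, then $P_t(o,o)>1/2$ and $P_t(o,\cdot)\le2P_1(o,\cdot)$ for all $t\le1$.*

**Lemma 4.5 (Round trips).** *Start a chain on a path at or to the left of $x$. Let $E$ be the event that, by time $1$, it visits $x+\ell$ and afterwards $x$. Then its expected number of jumps by time $1$ is at least $\ell^2\,\mathbb P(E)^2/2$.*

The hard pair on $\{0,\dots,D\}$ is as follows. With $k=\lfloor D/20\rfloor$ and $\rho=1/(100k)$,
$$q=0.93\,\delta_0+\rho\sum_{i=1}^{k}\delta_{2i}+0.06\,\delta_{2k},\qquad p=0.9\,\delta_0+\rho\sum_{i=1}^{10k}\delta_{2i}.\tag{2}$$

Informally, the atom at $0$ must leak a steady stream. Since $p$ is flat, this stream rules out slow regions, where it would pile up. The atom at $2k$ therefore travels as a narrow burst unless the chain makes many backward jumps. At time $1$ the burst has to cover a constant fraction of the path while leaving the odd sites almost empty. Appendix D gives the proofs.

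## 5 Practical Issues

### 5.1 High Dimensional Data

The Hamming graph on $\{0,\dots,n-1\}^d$ joins sequences that differ in one token. In [1] the tokens evolve independently, so a product law can reach only product laws. Allowing the rate of a single-token update to depend on the whole sequence restores accessibility, at a cost below the worst case for diameter $d$.

**Theorem 5.1 (Sequences).** *For the Hamming graph with $n,d\ge2$ and every $\varepsilon\le1/16$,*
$$\frac{d-1}{32\,\varepsilon}\le\Lambda_G(\varepsilon)\le\Lambda^\triangle_G(\varepsilon)\le\frac{Cd}{\varepsilon}.$$

The proof in Appendix E routes all traffic through a set of target mass $O(1/d)$.

### 5.2 Simulation Cost

An Euler step $I+Q/K$ is a stochastic matrix exactly when $K\ge\|Q\|$. Uniformization uses at least $\|Q\|$ clock rings on average. Our lower bounds therefore apply to the step counts of both methods. They do not apply to event-driven simulation, since the chain in Theorem 3.1(a) makes at most $2D$ jumps.

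## 6 Conclusion

The accessibility theorem of [1] extends to every connected graph with no additional parameters, but the rates must grow. For small error and diameter $D\ge2$, their worst-case order is $D^{3/2}/\varepsilon$ with triangular matrices and $D^{4/3}/\varepsilon$ with arbitrary constant matrices. No scalar schedule lowers these costs, whereas a matrix that changes over time makes the dependence on the error logarithmic.

## References

[1] H. Li, Y. Wang, S.-C. Zhu, Y. N. Wu, Z. Zheng. Discrete Markov Bridge. arXiv:2505.19752, 2025.

[2] A. Fernández de Bobadilla, M. Hontarenko, G. Müller-Rigat, K. Życzkowski. Reachable sets under Kolmogorov dynamics in the probability simplex. arXiv:2609.38382, 2026.

[3] A. Campbell et al. A continuous time framework for discrete denoising models. arXiv:2205.14987, 2022.

[4] A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. arXiv:2310.16834, 2023.

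[5] K. Elamvazhuthi, V. Deshmukh, M. Kawski, S. Berman. Mean-field controllability and decentralized stabilization of Markov chains, Part I. arXiv:1703.08243, 2017.

[6] S. Olesker-Taylor, L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.

[7] M. J. Faddy. Extended Poisson process modelling and analysis of count data. *Biometrical Journal* 39, 1997.

[8] E. Ekström, D. Hobson, S. Janson, J. Tysk. Can time-homogeneous diffusions produce any distribution? arXiv:1103.4371, 2011.

[9] J. M. Noble. Time homogeneous diffusions with a given marginal at a deterministic time. arXiv:1105.5694, 2011.

[10] N. De Nitti, X. Fernández-Real. Optimal transport of measures via autonomous vector fields. arXiv:2405.06503, 2024.

[11] I. Di Terlizzi, M. Baiesi. Kinetic uncertainty relation. arXiv:1809.06410, 2018.

[12] T. Nishiyama, Y. Hasegawa. Unified speed limits in classical and quantum dynamics via temporal Fisher information. arXiv:2504.04790, 2025.

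[13] A. C. Barato, U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. *Physical Review Letters* 114, 2015.

[14] K. Liu, Z. Gong, M. Ueda. Thermodynamic uncertainty relation for arbitrary initial states. *Physical Review Letters* 125, 2020.

[15] D. Blackwell, D. Freedman. On the local behavior of Markov transition probabilities. *Annals of Mathematical Statistics* 39, 1968.

[16] I. Gat et al. Discrete flow matching. *NeurIPS*, 2024.

[17] W. Duckworth, P. E. Dunne, A. M. Gibbons, M. Zito. Leafy spanning trees in hypercubes. *Applied Mathematics Letters* 14, 2001.

# Appendices

## A Proof of Triangular Accessibility

### A.1 Proof of Lemmas

*Proof of Lemma 4.1.* Let $0<t\le1$ and $0<r\le1$. Compare the path laws on $[0,t]$ under $Q$ and $rQ$, both started from $q$. Their log-likelihood ratio is
$$-(\text{number of jumps})\log r+(r-1)\int_0^t\lambda(X_s)\,ds.$$
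Under $Q$, the number of jumps and the integral have the same mean, which is at most $N$. Data processing gives
$$D_{KL}(q_t\|q_{rt})\le N(r-1-\log r).$$
The support of $q_t$ is the same for all $t>0$. Taking $t=1$ and $r\uparrow1$ yields $\sum_x\dot q_1(x)^2/q_1(x)\le N$, summed over this support. Cauchy–Schwarz gives (i).

For (ii), put $\delta=1/(4\sqrt{1+N})$ and let $\bar q$ be the average of $q_s$ over $[t-\delta,t]$. Since $r-1-\log r\le(1-r)^2$ on $[\frac12,1]$, convexity gives $D_{KL}(q_t\|\bar q)\le4N\delta^2\le1/4$. As $m\ge\delta\bar q$, we obtain $D_{KL}(q_t\|m)\le1/4+\log(1/\delta)$. ∎

*Proof of Proposition 4.2.* Let $J$ be the tree flow from $q$ to $p$, and put $J(x)=\sum_yJ(x,y)$. Vertices with $J(x)=0$ get exit rate zero. At the other vertices, take $\lambda(x)\in[0,R]$ and $Q(x,y)=\lambda(x)J(x,y)/J(x)$. Such a matrix is triangular, and its chain makes at most $\Delta$ jumps.

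The measure $m$ depends continuously on $\lambda$. By Brouwer's theorem, the map
$$\lambda(x)\longmapsto\frac{J(x)}{\max\{m(x),\,J(x)/R\}}$$
has a fixed point. There $F(x,y)\le J(x,y)$, with equality whenever $\lambda(x)<R$. At a vertex with $\lambda(x)<R$, the flux $F$ has the same outflow as $J$ and no more inflow, so $q_1(x)\le p(x)$. Hence $\lambda=R$ on $S$, and $Rq_1(S)\le A$.

On a tree we can choose $\varphi:V\to[0,\Delta]$ that increases by one along each edge carrying flow and is constant across the other edges. Then $Q\varphi=\lambda$, so
$$A=\langle\dot q_1,\varphi\rangle=\langle-\dot q_1,\Delta-\varphi\rangle\le\Delta\sum_x\big(-\dot q_1(x)\big)_+.$$
A leaf with $\lambda(x)=0$ contributes nothing to the sum. A leaf with $\lambda(x)>0$ has no inflow and contributes $q(x)\lambda(x)e^{-\lambda(x)}\le q(x)$. By Lemma 4.1(i), the set $U$ contributes at most $\sqrt{\Delta q_1(U)}$. ∎

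### A.2 Proof of Theorem 3.1(a)

Use a breadth-first tree and $\Delta=2D$. Proposition 4.2 gives $q_1(S)<6D^{3/2}/R$. Since $\mathrm{TV}(q_1,p)\le q_1(S)$, the choice $R=6D^{3/2}/\varepsilon$ proves the bound. If $p>0$ and $R=6D^{3/2}/\min p$, then $q_1(S)<\min p$. Thus $S$ is empty and $q_1=p$. ∎

## B Proof of the Terminal Speed Bound

Here $q>0$, so $q_t>0$ and $m>0$. Sums over $e=\{x,y\}$ run over unordered pairs with $a_e>0$. Put $I=[\frac12,1]$ and
$$F_t(x,y)=q_t(x)Q(x,y),\qquad a_t(e)=F_t(x,y)+F_t(y,x),\qquad\Gamma g(x)=\sum_yQ(x,y)\big(g(y)-g(x)\big)^2.$$
For a function $\theta$ on $V$, define
$$\Phi_t^\theta(x,y)=\theta(x)F_t(x,y)-\theta(y)F_t(y,x),\qquad\Sigma(\theta)=\int_I\sum_e\frac{\Phi^\theta_t(x,y)^2}{a_t(e)}\,dt,\qquad L_\theta=\int_I\theta(X_t)\,dt.$$
Grouping the two directions of each pair gives
$$\langle q_t,\theta\,Qg\rangle=\sum_e\Phi_t^\theta(x,y)\big(g(y)-g(x)\big),\qquad\langle q_t,\Gamma g\rangle=\sum_ea_t(e)\big(g(y)-g(x)\big)^2.\tag{3}$$
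For $\alpha\ge0$ and $0\le\theta\le1$, we also have
$$|\Phi_t^{\alpha\theta}(x,y)|\le\min\{\alpha(x),\alpha(y)\}\,|\Phi_t^\theta(x,y)|+|\alpha(x)-\alpha(y)|\,a_t(e).\tag{4}$$

### B.1 Proof of Lemmas

**Lemma B.1.** *Let $0\le\theta\le1$, $\beta\ge0$ and $|f|\le1$. With $\|\beta\|_m^2=\langle m,\beta^2\rangle$,*
$$\big|\mathbb E[L_\theta L_\beta\,Qf(X_1)]\big|\le2\big(\sqrt{\Sigma(\theta)}+1\big)\|\beta\|_m+\langle q_1,\beta\rangle.$$

*Proof.* Write $f_t=P_{1-t}f$, and note that $\mathbb EL_\beta^2\le\|\beta\|_m^2$. The expectation is the integral of $\mathbb E[\theta(X_t)\beta(X_s)Qf(X_1)]$ over $(s,t)\in I^2$. We split this square in two.

*The part $s>t$.* Put $u_t=\int_t^1P_{s-t}(\beta f_s)\,ds$. Integrating the $s$-derivative of $P_{s-t}(\beta f_s)$ gives
$$\int_t^1P_{s-t}(\beta\,Qf_s)\,ds=Qu_t+\beta f_t-P_{1-t}(\beta f).$$
This part is obtained by pairing the left side with $q_t\theta$ and integrating over $t\in I$. The last two terms on the right contribute at most $\|\beta\|_m+\langle q_1,\beta\rangle$ in absolute value. By (3) and Cauchy–Schwarz, the first contributes at most
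$$\sqrt{\Sigma(\theta)}\Big(\int_I\langle q_t,\Gamma u_t\rangle\,dt\Big)^{1/2}.$$
The last integral is the expected quadratic variation on $I$ of the martingale $u_t(X_t)+\int_{1/2}^t(\beta f_s)(X_s)\,ds$. Its final value is bounded in absolute value by $L_\beta$. The integral is therefore at most $\|\beta\|_m^2$.

*The part $s<t$.* Put $L(t)=\int_{1/2}^t\beta(X_s)\,ds$ and $\alpha_t(x)=\mathbb E[L(t)\mid X_t=x]$. This part equals $\int_I\langle q_t,\alpha_t\theta\,Qf_t\rangle\,dt$. By (3), (4) and Cauchy–Schwarz, its absolute value is at most
$$\sqrt{\Sigma(\theta)}\Big(\int_I\langle q_t,\alpha_t^2\Gamma f_t\rangle\,dt\Big)^{1/2}+\Big(\int_I\langle q_t,\Gamma\alpha_t\rangle\,dt\Big)^{1/2}\Big(\int_I\langle q_t,\Gamma f_t\rangle\,dt\Big)^{1/2}.\tag{5}$$
Given the path up to time $s$, the mean of $\int_s^1\Gamma f_t(X_t)\,dt$ is the conditional variance of $f(X_1)$, which is at most $1$. This bounds the third integral in (5) by $1$. Together with Jensen's inequality, it bounds the first by
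$$\mathbb E\int_IL(t)^2\,\Gamma f_t(X_t)\,dt=\mathbb E\int_I2L(s)\beta(X_s)\int_s^1\Gamma f_t(X_t)\,dt\,ds\le\mathbb EL_\beta^2.$$
Finally, $\partial_t(q_t\alpha_t)=(q_t\alpha_t)Q+q_t\beta$, so
$$\frac d{dt}\langle q_t,\alpha_t^2\rangle=2\langle q_t,\alpha_t\beta\rangle-\langle q_t,\Gamma\alpha_t\rangle.$$
As $\alpha_{1/2}=0$, the second integral in (5) is at most $2\int_I\langle q_t,\alpha_t\beta\rangle\,dt=\mathbb EL_\beta^2$. Adding the two parts proves the lemma. ∎

**Lemma B.2.** *For $K\ge1$ and $\theta_K=K/(K+h)$,*
$$\Sigma(\theta_K)\le C\Big(\sum_e\frac{j_e^2}{a_e}\,\frac{K^2}{(K+H_e)^2}+B+\log(2+N)\Big).$$

*Proof.* Write $\theta=\theta_K$ and $h_t=q_t/m$, so that $\int_0^1h_t\,dt=1$. Label each pair so that $F(x,y)\ge F(y,x)$. Then
$$F_t(x,y)-F_t(y,x)=h_t(x)j_e+F(y,x)\big(h_t(x)-h_t(y)\big).$$
Also, $a_t(e)$ is at least $h_t(x)a_e/2$ and at least $F(y,x)(h_t(x)+h_t(y))$. Put $\theta_e=\min\{\theta(x),\theta(y)\}\le2K/(K+H_e)$. Applying (4) to the product $\theta\cdot1$ gives
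$$\frac{\Phi_t^\theta(x,y)^2}{3a_t(e)}\le2\theta_e^2h_t(x)\frac{j_e^2}{a_e}+F(y,x)\frac{(h_t(x)-h_t(y))^2}{h_t(x)+h_t(y)}+a_t(e)\big(\theta(x)-\theta(y)\big)^2.$$
We sum over $e$ and integrate over $I$. The first term gives the sum in the statement.

For the second term, use
$$\Psi(u,v):=u\log\frac uv-u+v\ge(\sqrt u-\sqrt v)^2\ge\frac{(u-v)^2}{2(u+v)}.$$
Since $mQ=q_1-q$,
$$\sum_{x\ne y}F(x,y)\,\Psi\big(h_t(x),h_t(y)\big)=-\frac d{dt}D_{KL}(q_t\|m)+\langle q_1-q,h_t\rangle.$$
The integral of this expression over $I$ is at most $D_{KL}(q_{1/2}\|m)+1$. By Lemma 4.1(ii), this is at most $C\log(2+N)$.

The third term contributes at most $\langle m,\Gamma\theta\rangle\le\langle m/\theta,\Gamma\theta\rangle$. Now $m/\theta=m+q_1/K$ and $\Gamma\theta=Q(\theta^2)-2\theta\,Q\theta$. Hence
$$\langle m/\theta,\Gamma\theta\rangle=\langle q_1-q,\theta^2-2\theta\rangle+K^{-1}\langle\dot q_1,\theta^2\rangle\le1+B.\qquad∎$$

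### B.2 Proof of Theorem 4.3

Put $\beta_K=K\partial_K\theta_K=Kh/(K+h)^2$. Direct integration and $\langle m,h\rangle=1$ give
$$\int_0^\infty\beta_K\,\frac{dK}K=1,\qquad\int_0^\infty\|\beta_K\|_m^2\,dK=\frac13.\tag{6}$$
Since $L_{\theta_K}\to1/2$ as $K\to\infty$, every path satisfies
$$\frac14=L_{\theta_1}^2+2\int_1^\infty L_{\theta_K}L_{\beta_K}\,\frac{dK}K.$$
Take $f=\operatorname{sign}\dot q_1$, so that $B=\mathbb E\,Qf(X_1)$. Multiply the last identity by $Qf(X_1)$ and take expectations. Lemma B.1, Cauchy–Schwarz in $K$ and (6) yield
$$B^2\le C\Big(1+\Sigma(\theta_1)+\int_1^\infty\Sigma(\theta_K)\,\frac{dK}{K^2}\Big).$$
Both $(1+H_e)^{-2}$ and $\int_1^\infty(K+H_e)^{-2}\,dK$ are at most $1/H_e$. Lemma B.2 therefore gives
$$B^2\le C\Big(\sum_e\frac{j_e^2}{a_eH_e}+B+\log(2+N)\Big).$$
The inequality $CB\le(B^2+C^2)/2$ completes the proof. ∎

## C Proof of the Four-Thirds Upper Bound

We prove Theorem 3.1(b) on a breadth-first tree. Assume first that $q,p>0$, and allow $\varepsilon\in[0,1)$. Put $\kappa=D^{1/3}$ and $\pi=(1-\varepsilon)\min p$. Fix a small $\eta>0$, to be chosen in Step 2.

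**Step 1: a fixed point.** Consider pairs $(Q,\nu)$, where $\nu$ is a distribution and $Q$ is a rate matrix on the tree with off-diagonal entries at most $1/\eta+\kappa/\pi$. These pairs form a compact convex set.

Given such a pair, let $\tilde p=(1-\varepsilon)p+\varepsilon\nu$, and let $J$ be the tree flow from $q$ to $\tilde p$. For $e=\{x,y\}$, put
$$J_e=J(x,y)+J(y,x),\qquad s_e=\frac{\kappa J_e}{\max\{1,\ \tilde p(x)/m(x),\ \tilde p(y)/m(y)\}}.$$
Define a new pair by
$$Q'(x,y)=\frac{J(x,y)}{\max\{m(x),\eta\}}+\frac{s_e}{m(x)},\qquad\nu'(x)=\frac{q_1(x)\lambda(x)+1/|V|}{A+1}.$$
This map is continuous because $m>0$. It preserves the set because $J_e\le1$ and $s_e/m(x)\le\kappa/\pi$. By Brouwer's theorem it has a fixed point, at which
$$F(x,y)=\gamma(x)J(x,y)+s_e,\qquad\gamma(x)=\min\{1,m(x)/\eta\}.$$
By (1), $\sum_eJ_e\le2D$. Hence $N\le6\kappa D$, whatever the value of $\eta$.

**Step 2: the fixed point reaches $\tilde p$.** Suppose that the missing flow $(1-\gamma(x))J(x,y)$ is nonzero. It is acyclic, so at some vertex $x$ it has outflow and no inflow. At this vertex $m(x)<\eta$ and $q_1(x)>\tilde p(x)\ge\pi$. Data processing for the event $\{x\}$ and Lemma 4.1(ii) give
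$$\pi\log(1/\eta)-\log2\le D_{KL}(q_1\|m)\le2+\log(1+6\kappa D).$$
Choose $\eta$ so small that this is false. Then $F(x,y)=J(x,y)+s_e$ and $q_1=\tilde p$.

**Step 3: terminal activity.** We now have $j_e=J_e$ and $a_eH_e\ge2s_eH_e=2\kappa J_e$. Theorem 4.3 gives
$$B^2\le C\big(\log(2+6\kappa D)+D/\kappa\big)\le C\kappa^2.$$
Suppose the flow on $e$ runs from $x$ to $y$. The backward flux at time $1$ is $q_1(y)Q(y,x)=h(y)s_e\le\kappa J_e$. The forward flux at time $1$ equals the backward flux plus $\dot q_1(V_{xy})$. Edges without flow carry no flux. Summing and using (1),
$$A\le DB+4\kappa D\le CD^{4/3}.$$

**Step 4: exit rates.** If $\varepsilon>0$, then $\mathrm{TV}(q_1,p)\le\varepsilon$ and
$$q_1(x)\ge\varepsilon\nu(x)\ge\frac{\varepsilon\,q_1(x)\lambda(x)}{A+1}.$$
Thus $\|Q\|\le(A+1)/\varepsilon$. If $\varepsilon=0$, then $q_1=p$ and $\|Q\|\le A/\min p$.

For general $q$, and for general $p$ when $\varepsilon>0$, approximate by positive distributions. The resulting matrices are uniformly bounded, and any limit point has the required properties. ∎

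## D Proof of the Lower Bounds

### D.1 Proof of Lemmas

*Proof of Lemma 4.4.* Put $u(t)=P_t(o,o)$. Conditioning at time $t$ gives $u(1)\le u(t)u(1-t)+1-u(t)$. Suppose $u(t)=1/2$, and write $v=u(1-t)$. The inequality at $t$ gives $u(1)\le(1+v)/2$, and at $1-t$ it gives $u(1)\le1-v/2$. Their average contradicts $u(1)>3/4$. By continuity, $u>1/2$ on $[0,1]$. Finally, $P_1(o,\cdot)\ge u(1-t)P_t(o,\cdot)$. ∎

We will twice use the following fact. If $Z$ is exponential, or geometric on $\{1,2,\dots\}$, then $\mathbb P(Z\le s)\le s/\mathbb EZ$. Consequently, for every event $E$,
$$\mathbb E[Z\mathbf 1_E]\ge\int_0^\infty\Big(\mathbb P(E)-\frac s{\mathbb EZ}\Big)_+ds=\frac{\mathbb P(E)^2}2\,\mathbb EZ.\tag{7}$$

*Proof of Lemma 4.5.* We may assume $\mathbb P(E)>0$. Then the $\ell$ edges between $x$ and $x+\ell$ have positive rates in both directions. Record only the jumps across these edges. They form a random walk started at $x$ and reflected at both ends. If the record is finite, continue the walk independently. Let $c_1,\dots,c_\ell$ be its edge conductances.

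The number of rightward crossings of edge $i$ before the walk reaches $x+\ell$ is geometric with mean $c_i\sum_{j\ge i}1/c_j$. The number of leftward crossings during the subsequent return to $x$ is geometric with mean $c_i\sum_{j\le i}1/c_j$. These means sum to at least $(\sum_ic_i)(\sum_j1/c_j)\ge\ell^2$. On $E$, all these crossings occur by time $1$. Apply (7) to each count and add. ∎

### D.2 Proof of Proposition 3.3

Draw a start from $q$ and a destination from $p$. Move along a shortest path at the rings of a Poisson clock of rate $R$, and stop at the destination. As in the marginalization used for discrete flows [16], the marginal laws of this process solve the forward equation with
$$Q_t(x,y)=R\,\mathbb P(\text{the next vertex is }y\mid X_t=x).$$
The error is at most $\mathbb P(\mathrm{Poisson}(R)<D)\le2^De^{-R/2}$. This is at most $\varepsilon$ for $R=2(D+\log(1/\varepsilon))$.

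For the lower bound, take $o,z$ at distance $D$, with $q=\delta_o$ and $p=\frac78\delta_o+\frac18\delta_z$. If the error is at most $\varepsilon\le1/16$, Lemma 4.4 gives $m\le2q_1$. The chain reaches $z$ with probability at least $1/16$. To do so it makes at least $D-1$ jumps from vertices outside $\{o,z\}$. Therefore
$$\frac{D-1}{16}\le\|Q\|\,m(V\setminus\{o,z\})\le2\varepsilon\|Q\|.\qquad∎$$

### D.3 Proof of Theorem 3.2

Take $q,p$ from (2), and let $Q$ be on the path with $\mathrm{TV}(q_1,p)\le\varepsilon\le0.005$. Put
$$M=\varepsilon\|Q\|,\qquad b=2k,\qquad w=16k,\qquad z=18k.$$
We may assume $M\le c_0D^2$ for a small absolute constant $c_0$, since otherwise both claims hold.

Let $T_x$ be the hitting time of $x$, let $m^x=\int_0^1P_t(x,\cdot)\,dt$, and let $O$ be the set of odd sites. For a nonnegative vector $\mu$, write $\mu\preceq p$ if $\mu\le Cp+\zeta$ for some $\zeta\ge0$ of total mass at most $C\varepsilon$. Since $p(O)=0$, this implies $\|Q\|\mu(O)\le CM$. Along any trajectory, the number of jumps is at most one plus twice the number of jumps out of $O$.

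**Step 1: the chain started at $0$.** The initial mass outside $0$ is $0.07$, and $q$ is supported on $[0,b]$. We have $q_1(0)\ge0.895$, $q_1([b,D])\ge0.085$ and $q_1([z,D])\ge0.005$. It follows that
$$P_1(0,0)\ge0.88,\qquad\mathbb P_0(T_b\le1)\ge0.015,\qquad\mathbb P_b(T_z\le1)\ge0.005.\tag{8}$$
In particular $Q(x,x+1)>0$ for all $x<z$. From any site left of $z$, the time $T_z$ therefore has finite moments.

Lemma 4.4 gives $m^0\le2P_1(0,\cdot)\le3q_1$, so $m^0\preceq p$. Reaching $b$ takes at least $k$ jumps out of $O$. Hence $0.015k\le3M$, and in particular $M\ge c$.

The chain from $0$ thus makes at most $CM$ jumps on average by time $1$. For small $c_0$, Lemma 4.5 gives $\mathbb P_0(T_b\le1,\,X_1=0)\le0.05$. Lemma 4.4 now applies to the chain stopped at $b$, and yields
$$\mathbb P_0(X_s=0,\ T_b>s)\ge\tfrac12\qquad(0\le s\le1).\tag{9}$$

**Step 2: the chain started at $b$.** We show that $m^b\preceq p$. For $x<b$, let $f_x$ be the density of $T_b$ from $x$. By (9), $f_0(t)\ge\frac12f_0(t-s)$ whenever $0\le s\le\min\{1,t\}$. Thus $f_0(t)\ge\frac12\int_{(t-1)_+}^tf_0$, and
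$$\sum_{i\ge0}f_0(t+i)\ge\tfrac12\qquad(0\le t\le1).$$

Put $\phi=\sum_{x<b}q(x)f_x$ and $\zeta=(q_1-p)_+$. On $[0,b)$ we have $q_1\le q-0.03\,\delta_0+\zeta$. The Markov property at time $1$ gives
$$\phi(t+1)\le\sum_{x<b}q_1(x)f_x(t)\le\phi(t)-0.03f_0(t)+\sum_{x<b}\zeta(x)f_x(t).$$
Apply this at $t,t+1,t+2,\dots$ and sum. For $0\le t\le1$ we obtain
$$\phi(t)\ge0.015-\psi(t),\qquad\psi(t)=\sum_{i\ge0}\sum_{x<b}\zeta(x)f_x(t+i),\qquad\int_0^1\psi\le\varepsilon.$$
By the strong Markov property at $T_b$,
$$q_1\ge\int_0^1\phi(1-t)P_t(b,\cdot)\,dt\ge0.015\,m^b-\int_0^1\psi(1-t)P_t(b,\cdot)\,dt.$$
Hence $m^b\preceq p$. The chain from $b$ also makes at most $CM$ jumps on average by time $1$.

**Step 3: local times before $T_z$.** For $x<z$, let $Z_x$ be the time spent at $x$ before $T_z$. Under $\mathbb P_0$ it is exponential; call its mean $g(x)$.

The event $E=\{T_b\le1,\ T_z-T_b\le1\}$ has $\mathbb P_0(E)\ge c$ by (8). On $E$, the interval $[0,T_z]$ is covered by $[0,1]$ and $[T_b,T_b+1]$. Therefore $\mathbb E_0[Z_x\mathbf 1_E]\le m^0(x)+m^b(x)$, and (7) gives $g\preceq p$.

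Let $n_x$ be the expected number of jumps from $x$ to $x+1$ before $T_z$, starting from $0$. Put $N_*=\sum_{x<z}n_x$. Then
$$z\le N_*\le1+2\|Q\|g(O)\le CM.\tag{10}$$
If $Q$ is triangular, the edges of $[0,z]$ have no leftward rates, so $N_*=z\le D$.

Since $1/n_x=\mathbb P_{x+1}(T_z<T_x)$, for $x\le y<z$ we have
$$r(x,y):=\mathbb P_y(T_x<T_z)=\prod_{x\le v<y}(1-1/n_v).$$
We claim that
$$r(0,b)\le N_*/b^2,\qquad\sum_{x\le y<z}r(x,y)\le4N_*.\tag{11}$$
The first bound follows from $r(0,b)\le\exp(-\sum_{v<b}1/n_v)\le\exp(-b^2/N_*)$.

For the second, put $Y_x=\sum_{y=x}^{z-1}r(x,y)$, $Y_z=0$ and $Y=\sum_{x<z}Y_x$. Then $Y_x-1=(1-1/n_x)Y_{x+1}$, so
$$Y_{x+1}^2/n_x\le Y_{x+1}^2-(Y_x-1)^2.$$
Summing over $x<z$ gives $\sum_xY_{x+1}^2/n_x\le2Y$. By Cauchy–Schwarz,
$$Y\le z+\sum_{x<z}Y_{x+1}\le N_*+\sqrt{2YN_*},$$
which implies $Y\le4N_*$.

**Step 4: the passage time is concentrated.** Let $\tau^2=\operatorname{Var}_b(T_z)$. The Green function $\mathcal G(v,x)=\mathbb E_vZ_x$ equals $g(x)$ for $v\le x$ and $g(x)r(x,v)$ for $x\le v<z$. The Markov property gives
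$$\mathbb E_b[Z_xZ_y]=\mathcal G(b,x)\mathcal G(x,y)+\mathcal G(b,y)\mathcal G(y,x).$$
Let $x\le y$. If $y\ge b$, the covariance of $Z_x$ and $Z_y$ is $g(x)g(y)r(x,y)$. If $y<b$, it is at most $\mathbb E_b[Z_xZ_y]=2g(x)g(y)r(x,b)$. As $T_z=\sum_xZ_x$,
$$\tau^2\le4\sum_{x\le y<z}g(x)g(y)\,r\big(x,\max\{y,b\}\big)\le Cr(0,b)+4\sum_{1\le x\le y<z}g(x)g(y)r(x,y).$$
Here we separated the terms with $x=0$ and used $\|g\|_1\le C$.

To bound the last sum, keep each edge $\{v,v+1\}$ of $[1,z-1]$ independently with probability $1-1/n_v$. Then $r(x,y)$ is the probability that $x$ and $y$ lie in the same component. The sum is at most $\mathbb E\sum_Wg(W)^2$, where $W$ ranges over the components.

On $[1,z-1]$, the relation $g\preceq p$ gives $g\le C/D+\zeta'$ with $\|\zeta'\|_1\le C\varepsilon$. Hence $\sum_Wg(W)^2\le CD^{-2}\sum_W|W|^2+C\varepsilon^2$. By (11), $\mathbb E\sum_W|W|^2\le8N_*$, and we conclude that
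$$\tau\le C\big(\sqrt{N_*}/D+\varepsilon\big).\tag{12}$$

**Step 5: the interval $[w,z)$ is crossed quickly.** Chebyshev's inequality and (8) give $\mathbb E_bT_z\le1+C\tau$. Thus $\mathbb E_b(T_z-1)_+\le C\tau$.

Since $q(b)\ge0.06$ and $q_1((w,D])\le0.025$, we have $\mathbb P_b(X_1\le w)\ge0.58$. For small $c_0$, Step 2 and Lemma 4.5 give $\mathbb P_b(T_z\le1,\,X_1\le w)\le0.05$. So with probability at least $1/2$, both $T_z>1$ and $X_1\le w$. On that event the expected remaining time is at least $\mathbb E_wT_z$. It follows that
$$\sum_{w\le x<z}\frac1{\lambda(x)}\le\mathbb E_wT_z\le C\tau.\tag{13}$$

**Step 6: conclusion.** At time $1$, the flux out of $O$ is at most $\|Q\|q_1(O)\le M$. The flux out of the even sites is the flux into $O$, which equals the flux out of $O$ plus $\dot q_1(O)$. Lemma 4.1(i) and $N\le\|Q\|$ give
$$A\le2M+\sqrt M\le CM.$$

The $k$ even sites of $[w,z)$ have total target mass $0.01$. The sum of $\min\{q_1(x),\rho\}$ over them is therefore at least $0.005$. Consequently $\sum_{w\le x<z}\sqrt{q_1(x)}\ge0.005/\sqrt\rho\ge c\sqrt D$. By Cauchy–Schwarz, (12) and (13),
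$$cD\le A\sum_{w\le x<z}\frac1{\lambda(x)}\le CM\Big(\frac{\sqrt{N_*}}D+\varepsilon\Big).$$
Hence either $M\ge cD/\varepsilon$ or $M\sqrt{N_*}\ge cD^2$. In the second case, (10) gives $M\ge cD^{4/3}$. If $Q$ is triangular, then $N_*\le D$ and the second case gives $M\ge cD^{3/2}$. Dividing by $\varepsilon$ proves both bounds. ∎

## E Proof of the Bound for Sequences

The lower bound in Theorem 5.1 is Proposition 3.3. For the upper bound we need a shallow spanning tree in which most vertices are leaves. Building leafy trees from Hamming codes is a known idea; see [17] for the hypercube.

### E.1 Proof of Lemmas

**Lemma E.1.** *For every $p$, the Hamming graph has a spanning tree of diameter at most $6d+2$ whose set $U$ of non-leaf vertices satisfies $p(U)\le6/d$.*

*Proof.* Let $k$ be the largest integer with $2^k-1\le d$, and list the nonzero vectors of $\mathbb F_2^k$ as $v_1,\dots,v_{2^k-1}$. Consider the map $x\mapsto\sum_{i<2^k}\mathbf 1\{x_i\ne0\}\,v_i$. Changing one token can add any $v_i$. Every vertex is therefore within distance one of every level set. The smallest level set $W$ has at most $2^{-k}n^d\le2n^d/d$ elements.

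Fix $o\in W$. Given another point of $W$, replace each interior vertex of a shortest path to it by a nearest point of $W$. This reaches it from $o$ in at most $d$ hops within $W$, each of length at most $3$.

Take a breadth-first tree of such hops and realize each hop by a shortest path. The union $W'$ has at most $3|W|$ vertices, all within distance $3d$ of $o$ inside $W'$. Take a breadth-first tree of $W'$ and attach the remaining vertices as leaves.

Translations of $\mathbb Z_n^d$ are automorphisms of the graph. A uniformly random translate of $W'$ has mean $p$-mass at most $6/d$, so some translate of the tree works. ∎

### E.2 Proof of Theorem 5.1

Use this tree, with $\Delta=6d+2$.

**The case $\varepsilon\le12/d$.** Suppose the matrix of Proposition 4.2 has error $\delta>\varepsilon$. Since $\delta\le q_1(S)$ and $q_1(U)\le6/d+\delta$,
$$R\le\frac\Delta\varepsilon+\Delta^{3/2}\Big(\frac{\sqrt{6/d}}{\varepsilon}+\frac1{\sqrt\varepsilon}\Big)\le\frac{Cd}\varepsilon.$$
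Any larger $R$ therefore gives error at most $\varepsilon$.

**The case $\varepsilon>12/d$.** Let $p'$ be $p$ conditioned on the leaves, so that $\mathrm{TV}(p,p')\le\varepsilon/2$. Choose jump probabilities proportional to the tree flow $J$ from $q$ to $p'$. Assign exit rates as follows:

- a vertex of $U$ with outflow gets rate $R$;
- a leaf $x$ with outflow gets rate $\min\{R,\log(q(x)/p'(x))\}$;
- every other vertex gets rate zero.

This matrix is triangular. Define $X^*=X_0$ if the chain starts at a leaf and has not left it by time $1$. Otherwise let $X^*$ be the vertex at which the chain eventually stops.

Without the truncation of the leaf rates at $R$, the mass setting out from each $x$ would be $(q(x)-p'(x))_+$. Since $p'(U)=0$, induction along the acyclic flow shows that this mass would cross the edges in the amounts $J$. Then $X^*$ would have law $p'$. The truncation changes this law by at most $e^{-R}$ in total variation.

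Condition on the start. The total time $Z$ spent in $U$ has mean at most $\Delta/R$. If the start is a leaf with outflow, then $Z$ is independent of the departure time, whose density on $[\frac12,1]$ is at most $2/e<1$. The event $X_1\ne X^*$ requires either $Z>1/2$, or $Z\le1/2$ and a departure from the starting leaf during $(1-Z,1]$. Its probability is at most $3\Delta/R$.

The total error is at most $\varepsilon/2+e^{-R}+3\Delta/R$, which is at most $\varepsilon$ for $R=8\Delta/\varepsilon$. ∎

## F Limitations

The path bounds match only for $\varepsilon=O(D^{-1/3})$ in general and for $\varepsilon=O(D^{-1/2})$ with triangular matrices. We do not determine the worst-case order for larger errors. The lower bounds concern worst-case pairs of distributions and chains on the given state space, without auxiliary states. The upper bounds are existence results: they do not show that the rates can be learned efficiently or represented by a small network.
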